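\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}

\title{A Short Proof of the Optimality of the Biweight Hierarchy\\ for Kernel Mode Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic error of a kernel mode estimator depends on the shape of its kernel.
Yamasaki and Tanaka showed that the Biweight hierarchy minimizes this error among radial-basis kernels with the fewest possible sign changes: for orders 2 and 4 when the sign changes of the kernel are counted, and for every even order when those of its derivative are counted.
We prove both theorems by one elementary argument, in which the Cauchy--Schwarz inequality is applied to a polynomial fitted to the competing kernel.
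The argument also extends the first theorem to every even order, and shows that the optimal kernel is unique up to scale.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The mode of a probability density is commonly estimated by maximizing a kernel density estimate.
Once the bandwidth has been tuned, the kernel enters the asymptotic mean squared error (AMSE) through its leading moment and the squared norm of its gradient.
Among all kernels of a given order the AMSE has no minimizer, because oscillation can make the leading moment arbitrarily small.
It is therefore customary to admit only as many sign changes as the order forces.

Two methods have been used for this constrained problem in the univariate setting.
\citet{gasser1979} and \citet{gasser1985} compared a polynomial candidate directly with its competitors, which succeeded for low orders.
\citet{granovsky1989,granovsky1991} reached general orders by a variational method, which extracts a weak limit from a minimizing sequence and determines its shape by perturbation.
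\citet{berlinet1993} explained optimality properties of hierarchies of kernels through $L^2$ projections, and further univariate studies include \citep{granovsky1995,mammitzsch2007}.%
\footnote{Our account of the two methods follows \citet{yamasaki2023}. We have not consulted the full texts of the univariate papers.}

\citet{yamasaki2023} carried both methods over to radial-basis kernels (RKs) in every dimension, and their two main theorems identify the Biweight hierarchy as optimal.
Their Theorem~2 restricts the sign changes of the kernel, and is proved for the orders $q=2,4$ by direct comparison.
Their Theorem~3 restricts the sign changes of the derivative, and is proved for all even $q$ by the variational method.
We know of no other proof of these multivariate results.
The purpose of this paper is to show that a direct comparison settles both problems for all even orders, provided that the polynomial used in the comparison may depend on the competitor.

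Section~\ref{sec:kernel} states the two problems and the theorem.
Section~\ref{sec:discussion} explains the idea of the proof and its relation to the earlier ones, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:proof} contains the complete proof, which uses no result of the papers cited above.

\section{Optimal Radial-Basis Kernel for Mode Estimation}
\label{sec:kernel}
\subsection{Error Criterion}
Fix a dimension $d\ge1$ and an even order $q\ge2$, and write
\begin{align}
	\alpha:=d/2,\qquad m:=q/2.
\end{align}
An RK on $\R^d$ has the form $K(\cdot)=G(\|\cdot\|)$ with a function $G$ on $\R_{\ge0}$.
Put
\begin{align}
	B_{d,i}(G):=\int_0^\infty x^{d-1+i}G(x)\,dx,\qquad
	V_{d,1}(G):=\int_0^\infty x^{d-1}G'(x)^2\,dx.
\end{align}
The kernel has order $q$ if $G$ obeys the \emph{moment condition}
\begin{align}
\label{eq:moment}
	B_{d,0}(G)=\frac{\Gamma(\alpha)}{2\pi^\alpha},\qquad
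	B_{d,2j}(G)=0\quad(1\le j\le m-1),\qquad
	B_{d,q}(G)\neq0.
\end{align}
Under regularity conditions, the AMSE of the mode estimator with the optimal bandwidth is a kernel-independent multiple of $J(G)^{1/(d+2q+2)}$, where
\begin{align}
	J(G):=B_{d,q}(G)^{2(d+2)}\,V_{d,1}(G)^{2q};
\end{align}
see \citep[Section~2.2]{yamasaki2023}.
This fact serves here only as the reason for minimizing $J$.
We take the moments in~\eqref{eq:moment} to be finite, since an infinite $q$-th moment would give $J=\infty$.

For $\lambda>0$, the \emph{rescaling} $G\mapsto\lambda^{-d}G(\cdot/\lambda)$ multiplies $B_{d,i}$ by $\lambda^i$ and $V_{d,1}$ by $\lambda^{-(d+2)}$.
It thus preserves both~\eqref{eq:moment} and $J$.

\subsection{Optimal Kernel under the Minimum-Sign-Change Conditions}
A function \emph{changes sign $k$ times} on an interval if $k$ points cut the interval into pieces on which the function is alternately nonnegative and nonpositive (starting with either), and on none of which it vanishes identically.
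A continuous function vanishes at the cut points, and its number of sign changes is the supremum of those $k$ for which it takes nonzero values of alternating signs at some points $x_0<\dots<x_k$.

The following are Problems~2 and~3 of \citet{yamasaki2023}.
In both, $G$ ranges over the differentiable functions on $\R_{\ge0}$ that satisfy~\eqref{eq:moment}, have an integrable derivative, and have $V_{d,1}(G)<\infty$.

\begin{problem}[Sign changes of the kernel]
\label{prob:G}
Minimize $J(G)$, given that $G$ changes sign $m-1$ times on $\R_{\ge0}$ and that $x^{d+q}G(x)\to0$ as $x\to\infty$.
\end{problem}

\begin{problem}[Sign changes of the derivative]
\label{prob:dG}
Minimize $J(G)$, given that $G'$ changes sign $m-1$ times on $\R_{\ge0}$ and that $x^{d+q+\delta}G(x)\to0$ as $x\to\infty$ for some $\delta>0$.
\end{problem}

The member of order $q$ of the Biweight hierarchy is zero for $x>1$, and for $0\le x\le1$ it is
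\begin{align}
\label{eq:GB}
	G^B_{d,q}(x):=(-1)^{m+1}\frac{\Gamma(\alpha+m+2)}{\pi^\alpha(m+1)!}\,
	(1-x^2)^2P^{(2,\alpha)}_{m-1}(2x^2-1).
\end{align}
Here the Jacobi polynomial is defined by the Rodrigues formula
\begin{align}
\label{eq:jacobi}
	P_n^{(a,b)}(2t-1):=\frac{(-1)^n}{n!}(1-t)^{-a}t^{-b}
	\frac{d^n}{dt^n}\bigl[(1-t)^{n+a}t^{n+b}\bigr].
\end{align}

\begin{theorem}
\label{thm:main}
Let $d\ge1$, and let $q\ge2$ be even.
Then $G^B_{d,q}$ solves both Problem~\ref{prob:G} and Problem~\ref{prob:dG}, and its rescalings are the only solutions of either problem.
\end{theorem}

Theorem~2 of \citet{yamasaki2023} is the optimality assertion for Problem~\ref{prob:G} with $q=2,4$, and their Theorem~3 is the one for Problem~\ref{prob:dG}.
They also write the kernel on $[0,1]$ in the forms
\begin{align}
\label{eq:forms}
	G^B_{d,q}(x)
	=\sum_{k=0}^{m+1}\frac{(-1)^k\,\Gamma(\alpha+m+2)\,\Gamma(\alpha+m+k)\,x^{2k}}
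	{\pi^\alpha(m-1)!\,k!\,(m+1-k)!\,\Gamma(\alpha+k+1)}
	=\frac{\Gamma(\alpha+m)}{\pi^\alpha(m-1)!}P^{(\alpha,-2)}_{m+1}(1-2x^2).
\end{align}
The first equality comes from the binomial expansion of $(1-t)^{m+1}$ inside~\eqref{eq:jacobi}.
The second is the series $P_n^{(a,b)}(1-2t)=\binom{n+a}{n}\,{}_2F_1(-n,n+a+b+1;a+1;t)$ \citep[Eq.~(4.21.2)]{szego1939}.

\section{Discussion of the Proof}
\label{sec:discussion}
\subsection{Choice of the Test Polynomial}
Rescale a competitor $G$ so that its even moments up to order $q$ equal those of $G^B_{d,q}$.
Every even polynomial of degree at most $q$ then has the same weighted integral against the two kernels.
If the product of such a test polynomial with $G$ is nonpositive beyond some radius, one can discard the tail of the integral and bound the rest in terms of $V_{d,1}(G)$.
This is the principle of the direct comparison in \citep{gasser1979,gasser1985,yamasaki2023}, and for nonnegative functions it goes back to \citet{hodges1956}.

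The test polynomial of \citet{yamasaki2023} is, up to sign, the Laplacian of the polynomial in~\eqref{eq:GB}.
It gives a nonpositive tail when all sign changes of $G$ lie in $[0,1]$.
Sign changes beyond $1$ spoil this property, and they control the resulting tail when $q=4$.

The new ingredient here is Lemma~\ref{lem:key}, which moves a root of the test polynomial onto each outlying sign change.
We keep the constant and leading coefficients, which are the only ones that the moment condition detects, and choose the others by least squares on a shrinking interval.
All free roots but one are trapped in that interval.
As the product of the roots is fixed, the remaining root runs off to infinity, and we pin it when it meets the outermost sign change not yet treated.
Shrinking the interval lowers the least-squares value, so each such move improves the bound.

\subsection{Comparison with the Variational Proof}
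The variational proof must produce a weak limit, show that the moments and the sign pattern survive the limit on an unbounded domain, prove that the limit is a polynomial on its support, determine that support, and identify the polynomial.
None of these steps occurs here, because each competitor is compared with $G^B_{d,q}$ directly.
A separate proof for $q=2,4$ is not needed either.
The fourteen lemmas in Appendix~B of \citet{yamasaki2023} are replaced by three: a classical fact on sign changes, the feasibility of $G^B_{d,q}$, and the construction just described.

\section{Conclusion}
\label{sec:conclusion}
We have derived the optimality of the Biweight hierarchy under both minimum-sign-change conditions from finite-dimensional least squares, Rolle's theorem, and the Cauchy--Schwarz inequality.
The proof shows that restricting the sign changes of the kernel itself suffices for every even order.
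Like the theorems it reproves, Theorem~\ref{thm:main} concerns the criterion $J$ for RKs.
Whether a similar construction can find the optimal product kernel, a question left open by \citet{yamasaki2023}, is a topic for future work.

\appendix
\numberwithin{equation}{section}
\section{Proof of the Optimality of the Biweight Hierarchy}
\label{sec:proof}
\subsection{Notation and Auxiliary Lemmas}
We work in the variable $t=x^2$.
With $g(t):=G(\sqrt t)$, put
\begin{align}
	\mu_j(g):=\int_0^\infty t^{\alpha-1+j}g(t)\,dt,\qquad
	E_s(u):=\int_0^s t^\alpha u(t)^2\,dt,
\end{align}
so that $B_{d,2j}(G)=\mu_j(g)/2$ and $V_{d,1}(G)=2E_\infty(g')$.
For a polynomial $p$, define
\begin{align}
	Dp:=t^{1-\alpha}(t^\alpha p)'=\alpha p+tp'.
\end{align}
Since $Dt^j=(\alpha+j)t^j$, the operator $D$ preserves the degree and the sign of the leading coefficient.
It also maps the space
\begin{align}
	\calH:=\operatorname{span}\{t,t^2,\dots,t^{m-1}\}\qquad(\calH=\{0\}\text{ if }m=1)
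\end{align}
bijectively onto itself.
As $t^\alpha p$ vanishes at $0$, Rolle's theorem shows:
\begin{align}
\label{eq:rolle}
	\text{if $p$ has $k$ distinct zeros in $(0,s]$, then $Dp$ has at least $k$ distinct zeros in $(0,s)$.}
\end{align}
For $v$ absolutely continuous on $[0,s]$, integration by parts gives
\begin{align}
\label{eq:parts}
	\int_0^s t^{\alpha-1}(Dp)\,v\,dt=-\int_0^s t^\alpha p\,v'\,dt
	\qquad\text{if }p(s)v(s)=0.
\end{align}

The first lemma is the classical device for locating zeros of orthogonal polynomials \citep[Section~3.3]{szego1939}.

\begin{lemma}
\label{lem:sign}
Let $0<\tau\le\infty$, and let $w>0$ and $u\not\equiv0$ be continuous on $(0,\tau)$.
If $\int_0^\tau wru\,dt=0$ for every polynomial $r$ of degree less than $k$, then $u$ changes sign at least $k$ times on $(0,\tau)$.
\end{lemma}
\begin{proof}
Otherwise, let $r$ be the product of the linear factors that vanish at the cut points of $u$.
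Then $\deg r<k$, while $wru$ keeps one sign and is not identically zero.
\end{proof}

Let $g_*(t):=G^B_{d,q}(\sqrt t)$, and let $p_*$ be the polynomial that equals $-g_*'$ on $[0,1]$.
By~\eqref{eq:forms}, $p_*$ has degree $m$, and its leading coefficient has the sign $(-1)^m$.

\begin{lemma}
\label{lem:feasible}
The function $G^B_{d,q}$ is feasible for Problems~\ref{prob:G} and~\ref{prob:dG}, and $p_*$ has $m$ distinct zeros in $(0,1]$, the largest being $1$.
\end{lemma}
\begin{proof}
On $(0,1]$, equations~\eqref{eq:GB} and~\eqref{eq:jacobi} read
\[
	g_*(t)=Ct^{-\alpha}\frac{d^{m-1}}{dt^{m-1}}\bigl[t^{\alpha+m-1}(1-t)^{m+1}\bigr],\qquad
	C:=\frac{\Gamma(\alpha+m+2)}{\pi^\alpha(m-1)!\,(m+1)!}.
\]
Integrate by parts $m-1$ times.
The boundary terms vanish at $1$ and are $O(t^{\alpha+j})$ at $0$, so
\[
	\mu_j(g_*)=C\prod_{i=1}^{m-1}(i-j)\int_0^1t^{\alpha+j-1}(1-t)^{m+1}\,dt.
\]
This is $\Gamma(\alpha)/\pi^\alpha$ for $j=0$, zero for $1\le j\le m-1$, and nonzero for $j=m$, which proves~\eqref{eq:moment}.

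By Lemma~\ref{lem:sign} with $w=t^\alpha$, the function $g_*$ has $m-1$ distinct zeros in $(0,1)$.
On $[0,1]$ it is a polynomial of degree $m+1$ with a double zero at $1$, so these zeros are simple and there are no others.
By Rolle's theorem $p_*$ has $m-1$ distinct zeros in $(0,1)$, which together with $1$ exhaust its degree.
Hence $G^B_{d,q}$ and its derivative each change sign $m-1$ times.
The remaining conditions follow from the double zero at $1$ and the compact support.
\end{proof}

\subsection{Construction of the Test Polynomial}
\begin{lemma}
\label{lem:key}
For any $0<t_1<\dots<t_{m-1}$, there exist $p\in p_*+\calH$ and $s>0$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $E_s(p)<E_1(p_*)$ or $(p,s)=(p_*,1)$;
\item[(ii)] $p(s)=0$ or $s\in\{t_1,\dots,t_{m-1}\}$;
\item[(iii)] the zeros of $Dp$ in $(s,\infty)$ are simple, and are exactly the $t_i$ that exceed $s$.
\end{itemize}
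\end{lemma}
\begin{proof}
Put $t_0:=0$ and $t_m:=\infty$.
For $1\le n\le m$, let
\[
	W_n(t):=\prod_{i=n}^{m-1}(t_i-t),\qquad
	\calA_n:=\{p\in p_*+\calH:\ W_n\text{ divides }Dp\}.
\]
These affine spaces are nonempty by Lagrange interpolation, and $\calA_1\subset\dots\subset\calA_m=p_*+\calH$.
For $\tau>0$, let $p_{n,\tau}$ be the unique minimizer of $E_\tau$ on $\calA_n$.
It depends continuously on $\tau$, because its normal equations form a nonsingular linear system with coefficients continuous in $\tau$.
For $h\in\calH$, \eqref{eq:parts} and the moment condition give $\int_0^1t^\alpha hp_*\,dt=\int_0^1t^{\alpha-1}(Dh)g_*\,dt=0$.
Thus $p_{m,1}=p_*$.

\medskip\noindent
\textbf{Step 1: If $\tau<t_n$, then $p_{n,\tau}$ has at least $n-1$ distinct zeros in $(0,\tau)$.}
Let $u(t):=\int_t^\tau p_{n,\tau}(y)\,dy$.
Given a polynomial $r$ of degree less than $n-1$, take $h\in\calH$ with $Dh=tW_nr$.
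Adding multiples of $h$ preserves $\calA_n$, so minimality and~\eqref{eq:parts} yield
\[
	0=\int_0^\tau t^\alpha h\,p_{n,\tau}\,dt=\int_0^\tau t^\alpha W_n\,r\,u\,dt.
\]
Since $W_n>0$ on $(0,\tau)$, Lemma~\ref{lem:sign} gives $n-1$ distinct zeros of $u$ there.
Also $u(\tau)=0$, and Rolle's theorem proves the claim.

\medskip\noindent
\textbf{Step 2: Descent.}
Call $(n,\sigma)$ \emph{good} if $0<\sigma<t_n$ and $p_{n,\sigma}$ has at least $n$ distinct zeros in $(0,\sigma]$.
Suppose that $(n,\sigma)$ is good and $\sigma<t_{n-1}$, so that $n\ge2$.
We find a good pair $(n-1,\tau)$ with a smaller least-squares value.

For $0<\tau\le\sigma$, write $Dp_{n,\tau}=cW_nr_\tau$ with $r_\tau$ monic of degree $n$.
The leading and constant coefficients of $Dp_{n,\tau}$ are those of $Dp_*$.
Hence neither $c$ nor the product $\Pi$ of the roots of $r_\tau$ depends on $\tau$.
By~\eqref{eq:rolle}, all $n$ roots of $r_\sigma$ lie in $(0,\sigma)$, so $\Pi>0$ and $r_\sigma(t_{n-1})>0$.
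By Step~1 and~\eqref{eq:rolle}, $r_\tau$ has $n-1$ roots in $(0,\tau)$, so its remaining root is real and exceeds $\Pi/\tau^{n-1}$.
Therefore $r_\tau(t_{n-1})<0$ for small $\tau$.

By continuity, $r_\tau(t_{n-1})=0$ for some $\tau\in(0,\sigma)$.
For this $\tau$, the polynomial $p_{n,\tau}$ belongs to $\calA_{n-1}$, and hence equals $p_{n-1,\tau}$.
The pair $(n-1,\tau)$ is good by Step~1, and
\begin{align}
\label{eq:descent}
	E_\tau(p_{n-1,\tau})=E_\tau(p_{n,\tau})\le E_\tau(p_{n,\sigma})<E_\sigma(p_{n,\sigma}).
\end{align}

\medskip\noindent
\textbf{Step 3: Choice of $p$ and $s$.}
The pair $(m,1)$ is good by Lemma~\ref{lem:feasible}.
Starting there, apply Step~2 as long as possible.
After at most $m-1$ applications we reach a good pair $(n,\sigma)$ with $t_{n-1}\le\sigma<t_n$.
Let $p:=p_{n,\sigma}$, let $z$ be its largest zero in $(0,\sigma]$, and let $s:=\max\{z,t_{n-1}\}\le\sigma$.
Then (ii) holds.
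If Step~2 was never applied, then $(p,s)=(p_*,1)$, and otherwise~\eqref{eq:descent} gives $E_s(p)<E_1(p_*)$.
This is (i).
Finally, $Dp$ has $n$ distinct zeros in $(0,s)$ by~\eqref{eq:rolle}, and it vanishes at $t_n,\dots,t_{m-1}$, which are the $t_i$ exceeding $s$.
These $m$ zeros exhaust its degree, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:feasible}, $G^B_{d,q}$ is feasible for both problems, and so are its rescalings.
Let $G$ be feasible for either problem, and put $g(t):=G(\sqrt t)$.
A function that is differentiable everywhere on a compact interval and has an integrable derivative is an indefinite integral of that derivative \citep[Theorem~7.21]{rudin1987}.
Hence $G$ is absolutely continuous on bounded intervals, and by substitution so is $g$.

\medskip\noindent
\textbf{Step 1: $g$ changes sign exactly $m-1$ times.}
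For Problem~\ref{prob:G} this is assumed.
For Problem~\ref{prob:dG}, Lemma~\ref{lem:sign} with $w=t^\alpha$ gives at least $m-1$ sign changes.
Suppose that $G$ had alternating signs at $x_0<\dots<x_m$, and put $x_{m+1}:=\infty$.
Since $G$ tends to $0$ at infinity, the mean value theorem would give $y_i\in(x_i,x_{i+1})$ with $G'(y_i)G(x_i)<0$ for $0\le i\le m$.
Then $G'$ would change sign at least $m$ times, a contradiction.

\medskip\noindent
\textbf{Step 2: Matching the moments.}
Let $t_1<\dots<t_{m-1}$ be cut points of $g$, and let $\omega(t):=\prod_{i=1}^{m-1}(t_i-t)$.
The function $\omega g$ keeps one sign, and $\int_0^\infty t^{\alpha-1}\omega g\,dt=\omega(0)\mu_0(g)>0$.
Therefore
\[
	\omega g\ge0,\qquad (-1)^{m-1}\mu_m(g)=\int_0^\infty t^\alpha\omega g\,dt>0.
\]
The same reasoning applies to $g_*$, so $\mu_m(g)$ and $\mu_m(g_*)$ have the same sign.
After rescaling $G$, and the $t_i$ with it, we may assume that $\mu_j(g)=\mu_j(g_*)$ for $0\le j\le m$.
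It remains to show that $E_\infty(g')\ge E_1(p_*)$, with equality only if $g=g_*$.

\medskip\noindent
\textbf{Step 3: Comparison.}
Take $p$ and $s$ from Lemma~\ref{lem:key}.
On $(s,\infty)$, the polynomials $Dp$ and $\omega$ have the same zeros, all simple, and their leading coefficients have the opposite signs $(-1)^m$ and $(-1)^{m-1}$.
Hence $(Dp)g\le0$ on $(s,\infty)$.
Also $p(s)g(s)=0$ by (ii).
Consequently,
\begin{align*}
	E_1(p_*)
	&=\int_0^1t^{\alpha-1}(Dp_*)\,g_*\,dt
	&&\text{by \eqref{eq:parts}}\\
	&=\int_0^\infty t^{\alpha-1}(Dp)\,g\,dt
	&&\text{by the moments, as }Dp-Dp_*\in\calH\\
	&\le\int_0^st^{\alpha-1}(Dp)\,g\,dt
	&&\text{by the sign of the tail}\\
	&=-\int_0^st^\alpha p\,g'\,dt
	&&\text{by \eqref{eq:parts}}\\
	&\le\sqrt{E_s(p)\,E_s(g')}\le\sqrt{E_1(p_*)\,E_\infty(g')}
	&&\text{by Cauchy--Schwarz and (i).}
\end{align*}
Thus $E_\infty(g')\ge E_1(p_*)$, that is, $J(G)\ge J(G^B_{d,q})$.

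If equality holds, then it holds throughout the chain.
Equality in the last inequality forces $(p,s)=(p_*,1)$ by (i), and $g'=0$ almost everywhere on $(1,\infty)$.
Equality in Cauchy--Schwarz, with $E_1(g')=E_1(p_*)$, forces $g'=-p_*$ almost everywhere on $(0,1)$.
So $g-g_*$ is constant, and it is zero because it tends to $0$ at infinity.
\end{proof}

\end{document}
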